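# Finite-Sample Error Bounds for Analyses that Ignore Stratified Randomization, When Odds Ratios Between Strata Are Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials are often randomized within strata, such as sites, that the analysis then ignores. We study the finite-sample consequences for all procedures that use only the unordered patient records in each arm. We assume that odds ratios between each stratum and the pooled population are bounded. Suppose such a procedure errs with probability at most $\alpha$ for two independent random samples of any sizes. Then under stratified permuted-block or biased-coin randomization it errs with probability at most $C\alpha\{\log(e/\alpha)\}^{1/4}$. The constant depends only on the allocation rule and the odds ratio bound, not on the sample size or the number of strata. The exponent $1/4$ cannot be lowered. Conditionally on the allocation, and for targets weighted by the enrolled strata, we obtain an explicit factor that is free of $\alpha$. Both results rest on an upper bound for permanents. Without any odds ratio assumption, we show that Fisher's exact test is valid for the hypothesis of no effect within strata when every stratum has equal arms. The Wilcoxon test and the difference-in-means permutation test can fail in that setting.

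## 1 Introduction

Regulatory guidance describes an analysis that ignores stratified randomization as likely to be conservative (FDA, 2023). Such analyses are common (Kahan and Morris, 2012). They can be unavoidable, because sites may be too small to adjust for or may be missing from a shared data set.

The support for this description is asymptotic. Bugni et al. (2018) treated the difference in means. Wang et al. (2023) treated M-estimators and the Kaplan–Meier estimator, showing that the influence function is unchanged by stratified or biased-coin randomization and that the asymptotic variance does not increase. Later work covers machine learning, rerandomization and adjusted survival estimators (Bannick et al., 2023; Wang and Li, 2024; Kim et al., 2026). There is also limit theory for many small strata (Liu and Yang, 2020; Bai et al., 2023).

These results do not say what happens to an exact test, an exact confidence interval or an exponential tail bound at a given sample size. Sudijono et al. (2026) study a different finite-sample question, the validity of randomization tests under a weak null hypothesis.

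The closest general result is due to Han and Niles-Weed (2024). They bound the $\chi^2$ divergence between a randomly reordered sample of independent, non-identically distributed observations and an i.i.d. sample. A bounded $\chi^2$ divergence converts an error probability $\alpha$ into one of order $\sqrt\alpha$. Keeping the order $\alpha$ for every event requires a bound on the likelihood ratio at every data set.

We prove such a bound when odds ratios between strata are bounded. We then use it to find the worst-case cost of ignoring stratification in the sampling model of Wang et al. (2023). That model has random stratum sizes, incomplete blocks or biased coins, and arbitrary treatment effects. The worst-case inflation of an error probability $\alpha$, over all sample sizes and numbers of strata, has exact order $\{\log(1/\alpha)\}^{1/4}$. The procedure must be symmetric within arms, but it needs no smoothness, influence function or limit distribution.

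Section 2 describes a motivating trial, and Section 3 gives the setup. The main results are in Section 4. Sections 5 and 6 treat exact tests and time-to-event outcomes. Section 7 is a numerical illustration, and Section 8 discusses limitations. Proofs are in the Supplementary Material.

## 2 A trial in which a stratification variable was unavailable

The trial NIDA-CTN-0044 randomized 507 patients within strata formed by site, primary substance and baseline abstinence. Site was absent from the data analyzed by Wang et al. (2023). They showed that merging strata makes their variance estimator asymptotically conservative. Their argument needs every stratum to be large, and they named small strata as a direction for further work. We ask what can be guaranteed in such a trial at its actual size.

## 3 Definitions and assumptions

### 3.1 Data generating distributions

Patient $i=1,\dots,n$ has stratum $S_i\in\{1,\dots,K\}$, arm $A_i\in\{0,1\}$ and potential records $Z_i(1),Z_i(0)$. A record contains everything about the patient that the analysis uses, such as an outcome, a missingness indicator or covariates. The observed record is $Z_i=Z_i(A_i)$. Write $\mathbf S$ and $\mathbf A$ for the vectors of strata and arms, and $Q$ for the law of the trial.

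**Assumption 1.** The vectors $(S_i,Z_i(1),Z_i(0))$ are i.i.d. Given $\mathbf S$, the vector $\mathbf A$ is independent of the potential records.

Let $p_s=Q(S_i=s)>0$, and let $F_{as}$ be the law of $Z(a)$ in stratum $s$. Let $N_{as}$ count the patients in arm $a$ and stratum $s$. Put $N_s=N_{0s}+N_{1s}$ and $n_a=\sum_sN_{as}$.

For a probability vector $w$ on the strata, the pooled law in arm $a$ is $F_a^w=\sum_sw_sF_{as}$. For $w_s>0$ define
$$r_{as}=\frac{dF_{as}}{dF_a^w},\qquad \Lambda_{as}(w)=\frac{\operatorname{ess\,sup}r_{as}}{\operatorname{ess\,inf}r_{as}}.$$
For a binary outcome, $\Lambda_{as}(w)$ is the odds ratio between stratum $s$ and the pooled population, oriented to be at least one. In general it is the largest such odds ratio over pairs of record values. If all odds ratios between pairs of strata are at most $\Lambda$, then $\Lambda_{as}(w)\le\Lambda$ for every $w$.

### 3.2 Randomization procedures

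Under the following two designs, each stratum uses its own independent allocation sequence.

- *Stratified randomization* uses randomly permuted blocks of size $b$, each with $\pi b$ treatment assignments, where $0<\pi<1$ (Zelen, 1974). The last block may be incomplete.
- *Biased-coin randomization* has $\pi=1/2$. It assigns the arm that is behind with probability $\lambda\in(1/2,1]$ and breaks ties fairly (Efron, 1971).

### 3.3 Targets of inference and procedures

Let $P_d^w$ be the law of two independent i.i.d. samples, of size $d$ from $F_1^w$ and size $n-d$ from $F_0^w$. Under simple randomization, the data given $n_1=d$ have law $P_d^p$.

An event is *symmetric* if it depends only on the arm sizes and the unordered records in each arm. It may also use independent auxiliary randomness. Examples are rejection by a permutation test and failure of a confidence band to cover a functional of $(F_1^w,F_0^w)$.

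The choice $w=p$ gives the usual superpopulation target. The choice $w=\hat p=(N_s/n)_s$ weights the strata as they were enrolled.

## 4 Main results

Define the effective number of strata $V=\sum_s\min(1,np_s)$. It satisfies $1\le V\le\min(K,n)$. For $\alpha\in(0,1]$, write $L=\log(e/\alpha)$.

**Theorem 1.** *Suppose Assumption 1 holds and the trial uses stratified or biased-coin randomization.*

*(a) Suppose $\Lambda_{as}(p)\le\Lambda<\infty$ for all $a,s$. There is a constant $C$, depending only on $\Lambda$ and on $(\pi,b)$ or $\lambda$, with the following property. For all $n$ and $K$, every symmetric event $E$ with $\max_dP_d^p(E)\le\alpha$ satisfies*
$$Q(E)\le C\alpha\min\Big\{\sqrt V,\ \sqrt{n/V},\ 1+\sqrt{VL/n}\Big\}\le 2C\alpha L^{1/4}.\tag{1}$$

*(b) Let $\pi=1/2$. There is a constant $c>0$ such that the following holds for every sufficiently small $\alpha$. There exist $n$, $K$, a binary outcome with no treatment effect and all $\Lambda_{as}(p)\le3$, and a symmetric event $E$ such that*
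$$\max_dP_d^p(E)\le\alpha\quad\text{and}\quad Q(E)\ge c\,\alpha L^{1/4}.$$

In particular, the inflation is bounded by a constant whenever $KL\le n$. If a guarantee is known only for some arm sizes, part (a) applies after intersecting $E$ with those arm sizes.

The next theorem has explicit constants. It covers any design satisfying Assumption 1, including minimization on the factors that define the strata. Let
$$\psi(x)=x-1-4(\sqrt x-1)+4\log\frac{1+\sqrt x}{2}=\int_1^{\sqrt x}\frac{2y(y-1)}{y+1}\,dy,\qquad x\ge1.$$
This function is increasing and lies between $(\sqrt x-1)^2/2$ and $(\sqrt x-1)^2$. Define
$$\bar\psi_a=\sum_s\frac{N_{as}}{n_a}\psi(\Lambda_{as}(w)),\qquad
\kappa(w)=\sum_{a:\,n_a>0}\Big[\bar\psi_a+\min\Big\{\bar\psi_a,\ \max_s\frac{(\Lambda_{as}(w)-1)^2}{4n_a}\Big\}\Big].$$
Finally, let $G^2=2\sum_{a,s}N_{as}\log\{nN_{as}/(n_aN_s)\}$ be the deviance of the arm-by-stratum table. It is zero when all blocks are complete.

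**Theorem 2.** *Suppose Assumption 1 holds and $\Lambda_{as}(\hat p)<\infty$ for all enrolled strata. Then every symmetric event $E$ satisfies*
$$Q(E\mid\mathbf S,\mathbf A)\le\exp\{\kappa(\hat p)+G^2/2\}\,P^{\hat p}_{n_1}(E).\tag{2}$$
*The same factor applies to the expectation of any nonnegative symmetric loss.*

Neither term in the exponent can be dropped.

**Proposition 1.** *Fix $\Lambda>1$. Let $R$ be the supremum over symmetric events of $Q(E\mid\mathbf S,\mathbf A)/P^{\hat p}_{n_1}(E)$. In each case below there are trials and allocations with $n\to\infty$, all $\Lambda_{as}(\hat p)=\Lambda$ and $\kappa(\hat p)\to2\psi(\Lambda)$, such that:*

*(a) $G^2\to g^2$, for any prescribed $g\ge0$, and $\liminf\log R\ge g^2/2+\log\{(\Lambda+1)^2/(4\Lambda)\}$;*

*(b) $G^2=0$ and $\liminf\log R\ge2\psi(\Lambda)/9$.*

Thus the coefficient of $G^2$ is sharp, and $\kappa$ has the right order for every $\Lambda$. It also has the right leading constant as $\Lambda\downarrow1$, because the logarithm in (a) and $2\psi(\Lambda)$ are both asymptotic to $(\Lambda-1)^2/4$.

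The proofs have three steps. First, given the allocation, the likelihood ratio of the unordered records in one arm is a permanent. We bound it by a constant times a product of row means. Second, maximizing that product gives Theorem 2. Third, averaging it over the design gives Theorem 1. The third step needs a local bound on the distribution of the arm sizes, because a procedure may respond differently to each value of $n_1$.

## 5 Examples of exact tests for binary and continuous outcomes

Suppose there is no treatment effect within strata, so that $F_{1s}=F_{0s}$ for every $s$. Then $F_1^w=F_0^w$, and Theorems 1 and 2 bound the size of every unstratified permutation test based on a symmetric statistic.

For binary outcomes in balanced strata, more is true. Merge the strata into prespecified groups, and let $W$ be the number of treatment events minus the number of control events. The exact Cochran–Mantel–Haenszel test refers $W$ to its distribution under permutation of arms within groups. With one group, it is Fisher's exact test.

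**Theorem 3.** *Suppose Assumption 1 holds, the outcome is binary, and $F_{1s}=F_{0s}$ for all $s$. Condition on any $(\mathbf S,\mathbf A)$ with $N_{1s}=N_{0s}$ for all $s$. For any grouping, the two-sided exact test based on $|W|$ has size at most $\alpha$ for every $\alpha$. Each one-sided test has size at most $\alpha$ for $\alpha\le1/2$. No bound on odds ratios is needed.*

The proof combines Newton's inequalities with the peakedness argument of Birnbaum (1948). The conclusion is in the spirit of Hoeffding's (1956) comparison of heterogeneous Bernoulli trials with a binomial. It fails for other outcomes.

**Proposition 2.** *There are trials with no treatment effect and equal arms in every stratum in which, conditionally on the allocation:*

*(a) the one-sided exact Wilcoxon test at level $0.10$ has size greater than $0.104$;*

*(b) the one-sided difference-in-means permutation test at level $0.05$ has size at least $0.0625$, with $n$ arbitrarily large.*

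## 6 Estimators involving time-to-event outcomes

Let the record consist of the observed time and the event indicator, with follow-up ending at $\tau$. Let $\Phi_a$ and $H_a$ be the survival functions of the failure and censoring times in arm $a$. Let $\widehat\Phi_a$ be the Kaplan–Meier estimator.

For $m$ i.i.d. patients with independent censoring, Bitouzé et al. (1999) proved that
$$\Pr\Big\{\sqrt m\,\sup_{t<\tau}H_a(t)|\widehat\Phi_a(t)-\Phi_a(t)|>x\Big\}\le2.5e^{-2x^2+c_0x},\qquad x>0,$$
where $c_0$ is an absolute constant. Substituting this into (1) gives the following bound.

**Corollary 1.** *Under the conditions of Theorem 1(a), with failure and censoring times independent in arm $a$,*
$$Q\Big\{\sqrt{n_a}\,\sup_{t<\tau}H_a(t)|\widehat\Phi_a(t)-\Phi_a(t)|>x\Big\}\le C'\sqrt{1+x}\;e^{-2x^2+c_0x}$$
*for all $n$, $K$ and $x>0$. The constant $C'$ depends only on $\Lambda$ and the design.*

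The odds ratio condition holds, for example, in the following case. Censoring is independent of the failure time and the stratum, hazard ratios between strata are at most $B$, and cumulative hazards at $\tau$ are at most $h$. Then $\Lambda=B^2e^{2h}$ suffices.

## 7 Numerical illustration

Consider a hypothetical 1:1 trial with four strata of 125 patients and blocks of size four. Each stratum ends with an imbalance of one, so $G^2/2\le0.0161$. The table shows what Theorem 2 guarantees for any symmetric procedure with exact two-sample error probability at most 2.5%.

| Bound on $\Lambda_{as}(\hat p)$ | Stratum event rates allowed at a pooled rate of 30% | Factor in (2) | Error bound |
|---|---|---|---|
| 1.5 | about 22% to 39% | 1.074 | 2.69% |
| 2 | about 18% to 46% | 1.235 | 3.09% |
| 3 | about 13% to 56% | 1.941 | 4.86% |

## 8 Discussion

The results control the error of an analysis that ignores the strata. They do not recover the power that such an analysis gives up.

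The odds ratio condition is a real restriction. It excludes normal outcomes whose means differ between strata, and records that reveal the stratum. An analysis that adjusts for a coarsening of the strata can still be handled conditionally. Apply the pointwise bound behind Theorem 2 within each coarse stratum and multiply the factors. The reference model then has one independent sample for each arm and coarse stratum.

Two questions remain open. We have not computed a useful numerical value for the constant in Theorem 1. We also do not prove that Fisher's test is exactly valid when incomplete blocks leave some strata unbalanced. In that case we have only the bounds of Theorems 1 and 2.

# Supplementary Material

## A. A pointwise bound on the likelihood ratio

Approximations of permanents by products of means were studied by Bobkov (2005) and Roos (2015). McCullagh (2014) gave an asymptotic determinantal formula. Han and Niles-Weed (2024) bounded permanents of positive semidefinite doubly stochastic matrices, and gave an expansion whose bound is summable under weak heterogeneity.

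The next lemma covers all positive matrices, after rescaling rows. Its marking step resembles the extraction of a common mixture component in shuffled data (Balle et al., 2019).

**Lemma 1.** *Let $M$ be a positive $n\times n$ matrix whose rows have mean one. Put $\Lambda_i=\max_jM_{ij}/\min_jM_{ij}$, $\Lambda_*=\max_i\Lambda_i$ and $\bar\psi=n^{-1}\sum_i\psi(\Lambda_i)$. Then*
$$\log\frac{\operatorname{per}M}{n!}\le\bar\psi+\min\Big\{\bar\psi,\frac{(\Lambda_*-1)^2}{4n}\Big\}.$$

*Proof.* For $t\in[0,1]$, put $M^t_{ij}=1+t(M_{ij}-1)$ and $f(t)=\operatorname{per}M^t$. Then $f(0)=n!$. Fix $t>0$.

*Step 1: the derivative.* For $i\ne k$ and $j\ne l$, let $T_{ik}^{jl}$ be the permanent of $M^t$ with rows $i,k$ and columns $j,l$ deleted. Since rows have mean one, every permutation $\sigma$ satisfies
$$M_{i\sigma(i)}-1=\frac1{nt}\sum_{k\ne i}\big(M^t_{i\sigma(i)}-M^t_{i\sigma(k)}\big).$$
Differentiating the permanent and summing over ordered pairs gives
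$$f'(t)=\frac1{nt}\sum_{i\ne k}\sum_{j\ne l}(M^t_{ij}-M^t_{il})M^t_{kl}T_{ik}^{jl}
=-\frac1{2nt}\sum_{i\ne k}\sum_{j\ne l}(M^t_{ij}-M^t_{il})(M^t_{kj}-M^t_{kl})T_{ik}^{jl}.\tag{3}$$
The second equality follows by exchanging $j$ and $l$ and averaging.

*Step 2: marking.* Put $\varepsilon_i=\min_jM^t_{ij}$ and $x_{ij}=M^t_{ij}/\varepsilon_i$. Since $\varepsilon_i\ge\min_jM_{ij}$,
$$1\le x_{ij}\le X_i:=1+t(\Lambda_i-1).$$
Draw $\sigma$ with probability $\prod_iM^t_{i\sigma(i)}/f(t)$. Then mark each row $i$ independently with probability $1/x_{i\sigma(i)}$. Let $I$ be the set of marked rows, and put $J=\sigma(I)$ and $m=|I|$.

The probability of $(\sigma,I)$ is proportional to $\prod_{i\in I}\varepsilon_i\prod_{i\notin I}(M^t_{i\sigma(i)}-\varepsilon_i)$. Hence, given $(I,J)$, the restriction of $\sigma$ to $I$ is a uniform bijection onto $J$. Computing $\Pr\{i,k\in I,\ \sigma(i)=j,\ \sigma(k)=l\}$ in two ways yields
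$$\frac{\varepsilon_i\varepsilon_kT_{ik}^{jl}}{f(t)}=\mathbb E\,\frac{1\{i,k\in I;\ j,l\in J\}}{m(m-1)}.$$
Here and below, terms with $m<2$ are read as zero.

Substitute this into (3), and apply $-\sum_{i\ne k}y_iy_k\le\sum_iy_i^2$ to $y_i=x_{ij}-x_{il}$, $i\in I$. This gives
$$\frac{f'(t)}{f(t)}\le\frac1{2nt}\,\mathbb E\,\frac{\sum_{i\in I}\sum_{j,l\in J}(x_{ij}-x_{il})^2}{m(m-1)}
=\frac1{nt}\,\mathbb E\Big[\frac m{m-1}\sum_{i\in I}s_i^2\Big],\tag{4}$$
where $s_i^2$ is the variance of $x_{ij}$ for $j$ uniform on $J$.

*Step 3: integration.* A variance is at most the mean square about any point. Uniformity of $\sigma$ on $I$ therefore gives
$$\mathbb E[1\{i\in I\}s_i^2]\le\mathbb E\big[1\{i\in I\}(x_{i\sigma(i)}-\sqrt{X_i})^2\big]
=\mathbb E\frac{(x_{i\sigma(i)}-\sqrt{X_i})^2}{x_{i\sigma(i)}}\le(\sqrt{X_i}-1)^2.$$
The last step holds because $(x-\sqrt X)^2/x$ is convex and equals $(\sqrt X-1)^2$ at both $x=1$ and $x=X$.

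Also $s_i^2\le t^2(\Lambda_*-1)^2/4$. So for $m\ge2$,
$$\frac1{m-1}\sum_{i\in I}s_i^2\le\min\Big\{\sum_{i\in I}s_i^2,\ \frac{t^2(\Lambda_*-1)^2}2\Big\}.$$
Write $m/(m-1)=1+1/(m-1)$ in (4) and integrate over $t$. The substitution $y=\sqrt{X_i}$ gives $\int_0^1(\sqrt{X_i}-1)^2t^{-1}dt=\psi(\Lambda_i)$, and the lemma follows. ∎

Fix $w$. For data $z=(z_{aj})$, let $c_{as}(z)=n_a^{-1}\sum_jr_{as}(z_{aj})$, with $c_{as}=1$ if arm $a$ is empty. Then
$$\sum_sw_sc_{as}(z)=1\quad\text{for }a=0,1.\tag{5}$$
If $E$ uses auxiliary randomness, $\int_E$ below means integration against its conditional probability given $z$.

**Lemma 2.** *Suppose Assumption 1 holds, and $w_s>0$ and $\Lambda_{as}(w)<\infty$ for all enrolled strata. Then for symmetric $E$,*
$$Q(E\mid\mathbf S,\mathbf A)\le e^{\kappa(w)}\int_E\prod_{a,s}c_{as}(z)^{N_{as}}\,dP^w_{n_1}(z).$$

*Proof.* Given $(\mathbf S,\mathbf A)$, the records are independent with laws $F_{A_iS_i}$. Randomly reordering each arm does not change the probability of $E$. After reordering, the density with respect to $P_{n_1}^w$ is
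$$\prod_a\frac1{n_a!}\operatorname{per}\big(r_{aS_i}(z_{aj})\big)_{i:A_i=a,\ j\le n_a}.$$
Divide row $i$ by its mean $c_{aS_i}(z)$ and apply Lemma 1. ∎

## B. Proof of Theorem 1

Unsubscripted constants $c,C>0$ may change from line to line. They depend only on the design and the stated bounds. For the biased coin, put $b=2$.

### B.1 One stratum

Let $B_1,B_2,\dots$ be the allocation sequence of one stratum. For $\omega\in(0,1)$ define
$$D_k=\sum_{j\le k}(B_j-\pi),\qquad W_k=\prod_{j\le k}\Big(\frac\omega\pi\Big)^{B_j}\Big(\frac{1-\omega}{1-\pi}\Big)^{1-B_j}.$$

**Lemma 3.** *Fix $\omega_0\in(0,1/2)$. There are $u_0,\delta\in(0,1]$ such that, for $\omega\in[\omega_0,1-\omega_0]$, $k\ge1$, $|u|\le u_0$ and real $\xi$,*
$$\big|\mathbb E[e^{(u+\mathrm i\xi)D_k}W_k]\big|\le1+C(|u||\omega-\pi|+u^2)-\delta\sin^2(\xi/2)\,1\{k\equiv1\bmod b\}.$$

*Proof.* We first establish three facts for some $u_0,\delta'>0$.

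1. $\mathbb EW_k\le1$.
2. $\mathbb E[e^{2u_0|D_k|}W_k]\le C$ and $|\mathbb E[D_kW_k]|\le C|\omega-\pi|$.
3. If $k\equiv1\bmod b$, there is $\zeta\in[0,1]$ such that $\mathbb EW_k\le1-\delta'(1-\zeta)$, and $\mathbb E[W_k;D_k=y]\ge\delta'\zeta$ for both $y=-\pi$ and $y=1-\pi$.

*Permuted blocks.* The complete blocks contribute a deterministic factor $\zeta$ to $W_k$. It is at most one by the arithmetic–geometric mean inequality.

The incomplete block contributes a product of draws without replacement from $b$ numbers with mean one. This product has expectation at most one by Maclaurin's inequality, and it equals $1+O(|\omega-\pi|)$. Since $|D_k|\le b$ and $\mathbb ED_k=0$, facts 1 and 2 follow. In fact 3, $\mathbb EW_k=\zeta$ and the two masses are $\zeta(1-\omega)$ and $\zeta\omega$.

*Biased coin.* By symmetry assume $\theta=2\omega-1\ge0$. Put $\eta=\operatorname{artanh}\theta$ and $J_k=2D_k$, so that $W_k=e^{\eta J_k}/\cosh^k\eta$. The law of $J_k$ is symmetric. Against even functions of $J_k$ we may therefore replace $W_k$ by $\widetilde W_k=\cosh(\eta J_k)/\cosh^k\eta$.

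Suppose $|J_k|=j\ge1$, and put $x=\theta\tanh(\eta j)\in[0,1)$. With probability $1-\lambda$, $|J|$ increases and $\widetilde W$ is multiplied by $1+x$. Otherwise $|J|$ decreases and $\widetilde W$ is multiplied by $1-x$. When $J_k=0$, $\widetilde W$ is unchanged. So $\widetilde W$ is a supermartingale, which gives fact 1.

Choose $u_0\in(0,1]$ so small that
$$q=\max\{(1-\lambda)e^{u_0}+\lambda e^{-u_0},\ 2(1-\lambda)e^{u_0}\}<1.$$
The expression $(1-\lambda)(1+x)e^{u_0}+\lambda(1-x)e^{-u_0}$ is linear in $x$, so it is at most $q$. Hence $a_k=\mathbb E[e^{u_0|J_k|}\widetilde W_k]$ satisfies $a_{k+1}\le qa_k+e^{u_0}$, and it is bounded. Since $\tanh(\eta j)\le j\theta$ for integers $j\ge0$,
$$0\le\mathbb E[J_kW_k]=\mathbb E\big[|J_k|\tanh(\eta|J_k|)\widetilde W_k\big]\le\theta\,\mathbb E[J_k^2\widetilde W_k]\le C\theta.$$
This proves fact 2.

Taking $\eta=0$ in the bound on $a_k$ gives an integer $R$ with $\Pr(|J_k|\le R)\ge1/2$ for all $k$. With probability at least $\lambda^R$, each of the next $R$ steps moves toward zero unless it starts at zero. So $\Pr(|J_k|=1)\ge\gamma:=\lambda^R/2$ for every odd $k$; for $k<R$, start this argument at $J_0=0$.

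Let $k=2r+1$ and $\zeta=(1-\theta^2)^r$. On $\{|J_{2l+1}|=1\}$ we have $\widetilde W_{2l+1}=(1-\theta^2)^l$, and the next step reduces its mean by the fraction $(2\lambda-1)\theta^2$. Summing over $l<r$ gives $\mathbb EW_k\le1-(2\lambda-1)\gamma(1-\zeta)$. The masses at $J_k=-1$ and $J_k=1$ are at least $\gamma\zeta(1-\omega)$ and $\gamma\zeta\omega$. This proves fact 3.

*Conclusion.* Consider the measure $\mu(y)=\mathbb E[e^{uD_k}W_k;D_k=y]$. By Taylor's formula and fact 2, its total mass is at most $\mathbb EW_k+C(|u||\omega-\pi|+u^2)$. With fact 1, this settles the case $k\not\equiv1$.

If $k\equiv1$, then $\mu$ has mass at least $\delta'\zeta/e$ at each of two adjacent points. Since $|1+e^{\mathrm i\xi}|\le2-\sin^2(\xi/2)$, the modulus of its Fourier transform is below its total mass by at least $(\delta'\zeta/e)\sin^2(\xi/2)$. Combining this with the bound on $\mathbb EW_k$ in fact 3 proves the lemma with $\delta=\delta'/e$. ∎

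### B.2 The whole trial

Put $v_s=\min(1,np_s)$. For a positive array $\mathbf c=(c_{as})$ define
$$\nu_{\mathbf c}(d)=\mathbb E_Q\Big[1\{n_1=d\}\prod_{a,s}c_{as}^{N_{as}}\Big],\qquad\bar c_s=\pi c_{1s}+(1-\pi)c_{0s}.$$

**Lemma 4.** *Fix $\Gamma\ge1$. Suppose $c_{as}\in[1/\Gamma,\Gamma]$ and $\sum_sp_s\bar c_s=1$. Then for $|u|\le u_0$,*
$$\nu_{\mathbf c}(d)\le\frac C{\sqrt V}\exp\Big\{-u(d-\pi n)+C|u|\sum_sv_s|c_{1s}-c_{0s}|+Cu^2V\Big\}.$$

*Proof.* The factor $\prod_s\bar c_s^{N_s}$ changes the stratum probabilities to $\tilde p_s=p_s\bar c_s$. Write $\widetilde{\mathbb E}$ for expectation under these probabilities. The remaining factor in stratum $s$ is $W_{N_s}$ with $\omega_s=\pi c_{1s}/\bar c_s$. These values are bounded away from 0 and 1, and $|\omega_s-\pi|\le C|c_{1s}-c_{0s}|$.

Put $e_s=C(|u||c_{1s}-c_{0s}|+u^2)$, which is bounded, and put $h=\sin^2(\xi/2)$. Apply Fourier inversion, independence of the allocation sequences, and Lemma 3. After decreasing $\delta$, the quantity $e^{u(d-\pi n)}\nu_{\mathbf c}(d)$ is at most the average over one period of $\xi$ of
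$$\widetilde{\mathbb E}[\Pi_1\Pi_2],\qquad\Pi_1=\prod_s(1+e_s1\{N_s\ge1\}),\quad\Pi_2=\prod_s(1-\delta h\,1\{N_s\equiv1\bmod b\}).$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, a product of nonnegative increasing functions of separate counts has expectation at most the product of the expectations. Since $N_s\ge1$ has probability at most $\Gamma v_s$ under $\tilde p$,
$$\widetilde{\mathbb E}\,\Pi_1^2\le\exp\Big(C\sum_se_sv_s\Big).$$

For $\Pi_2$, order the strata by decreasing $\tilde p_s$, and let $\mathcal S'$ contain those of even rank. Their total probability $p'$ is at most $1/2$, and $\sum_{\mathcal S'}\min(1,n\tilde p_s)\ge(V/\Gamma-1)/2$.

Write $\operatorname{Poi}(j;\mu)$ for the Poisson mass function. Relative to independent Poisson counts with means $n\tilde p_s$, the vector $(N_s)_{s\in\mathcal S'}$ has density
$$\operatorname{Poi}\Big(n-\sum_{\mathcal S'}N_s;\ n(1-p')\Big)\Big/\operatorname{Poi}(n;n).$$
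This is bounded by an absolute constant, by Stirling's formula.

A Poisson variable with mean $\mu$ is congruent to 1 modulo $b$ with probability at least $c\min(1,\mu)$. Indeed, this probability is positive and continuous, is asymptotic to $\mu$ at zero, and tends to $1/b$ at infinity. Dropping the factors outside $\mathcal S'$ therefore gives
$$\widetilde{\mathbb E}\,\Pi_2^2\le\widetilde{\mathbb E}\,\Pi_2\le Ce^{-chV}.$$
Apply the Cauchy–Schwarz inequality. The average of $e^{-cV\sin^2(\xi/2)}$ over a period is at most $C/\sqrt V$, which proves the lemma. ∎

### B.3 The upper bound

Take $w=p$. Each $r_{as}$ has mean one under $F_a^p$, so $c_{as}(z)\in[1/\Lambda,\Lambda]$. By (5), Lemma 4 applies to $\mathbf c(z)$. Lemma 2 and Tonelli's theorem give
$$Q(E)\le e^{4\psi(\Lambda)}\sum_{d=0}^n\int_E\nu_{\mathbf c(z)}(d)\,dP_d^p(z).\tag{6}$$
Write $y=d-\pi n$. We bound (6) in two ways.

*First bound.* Put $t=y/n\in[-1,1]$ and $\beta=\pi e^t+1-\pi$. Let $c'_{1s}=e^tc_{1s}/\beta$ and $c'_{0s}=c_{0s}/\beta$. This array satisfies the conditions of Lemma 4 with $\Gamma=e\Lambda$. Use that lemma with $u=0$, together with Hoeffding's bound $\log\beta\le\pi t+t^2/8$:
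$$\nu_{\mathbf c}(d)=e^{-td}\beta^n\nu_{\mathbf c'}(d)\le CV^{-1/2}e^{-7y^2/(8n)}.$$
Summing in (6) gives
$$Q(E)\le C\alpha\sqrt{n/V}.\tag{7}$$

*Second bound.* Apply Lemma 4 with $u=\operatorname{sign}(y)u_0/\sqrt V$, and also with $u=0$. Putting $x=u_0|y|/\sqrt V$, we obtain
$$\nu_{\mathbf c(z)}(d)\le CV^{-1/2}\min\{1,e^{\Xi(z)-x}\},\qquad\Xi(z)=\frac C{\sqrt V}\sum_sv_s|c_{1s}(z)-c_{0s}(z)|.$$
Note that $\Xi\le C_1\sqrt V$ for a constant $C_1$. The $d$th integral in (6) is at most
$$CV^{-1/2}\Big[\alpha e^{-x/2}+\min\{\alpha,\ P_d^p(\Xi>x/2)\}\Big].\tag{8}$$

The probability in (8) is zero unless $x<2C_1\sqrt V$, that is, unless $|y|<2C_1V/u_0$. We may assume $2C_1V/u_0\le n\min(\pi,1-\pi)/2$. Otherwise (7) gives $Q(E)\le C\alpha$, which already implies (1). So whenever the probability in (8) is nonzero, both arms have at least $cn$ patients.

Under $P_d^p$, each $c_{as}(z)$ is an average of bounded i.i.d. variables with mean one. Hoeffding's inequality gives $\mathbb E\exp\{cn(c_{1s}-c_{0s})^2\}\le2$ for a small enough $c$. Jensen's inequality with weights $v_s/V$ then gives $\mathbb E\exp(cn\Xi^2/V)\le2$. The bracket in (8) is therefore at most
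$$g(x)=\alpha e^{-x/2}+\min\{\alpha,2e^{-cnx^2/V}\}\,1\{x<2C_1\sqrt V\}.$$

This function is nonincreasing. On each side of $y=0$, the values of $x$ are spaced $u_0/\sqrt V$ apart. Hence
$$Q(E)\le C\Big\{g(0)+\int_0^\infty g(x)\,dx\Big\}\le C\alpha\Big[1+\min\big\{\sqrt{VL/n},\sqrt V\big\}\Big].$$
Together with (7), this proves the first inequality in (1). The second holds because $\sqrt{n/V}\cdot\sqrt{VL/n}=\sqrt L$, so one of these two factors is at most $L^{1/4}$. ∎

### B.4 The lower bound

Fix a small $\alpha$ and put $\eta=L^{-1/2}$. Give one stratum probability $1-\eta$, and divide the remaining probability equally among $n^3$ rare strata.

In both arms let $Z\in\{-1,1\}$. Give it mean $(1-\eta)/2$ in the rare strata and mean $-\eta/2$ in the large stratum. The pooled law is that of a fair sign, and all $\Lambda_{as}(p)\le3$. Define
$$X_n=(\eta n)^{-1/2}\sum_i(2A_i-1),\qquad Y_n=n^{-1/2}\sum_i(2A_i-1)Z_i.$$

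With probability tending to one, no rare stratum contains two patients. Patients in rare strata are then assigned by independent fair coins. The imbalance in the large stratum is bounded in probability.

The central limit theorem therefore gives $(X_n,Y_n)\Rightarrow(X,Y)$ under $Q$, where
$$X\sim N(0,1),\qquad Y\mid X\sim N\big(\tfrac12(1-\eta)\sqrt\eta\,X,\ \sigma^2\big),\qquad\sigma^2=1-\tfrac14\eta(1-\eta).$$
Given $X=x$, the density of $Y$ divided by the standard normal density is
$$\frac1\sigma\exp\Big\{\frac{(1-\eta)x^2}2-\frac{1-\sigma^2}{2\sigma^2}\Big(y-\frac{2x}{\sqrt\eta}\Big)^2\Big\}.\tag{9}$$

For $|x|\le L^{1/4}/4$, let $I_x$ be the interval with left endpoint $2x/\sqrt\eta$ and standard normal probability $\alpha/2$. Its left endpoint has absolute value at most $\sqrt L/2$. So for small $\alpha$ the interval exists and has length at most one. Since $1-\sigma^2\le1/16$, the ratio (9) is at least $\frac12e^{(1-\eta)x^2/2}$ on $I_x$.

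Let $E=\{|X_n|\le L^{1/4}/4,\ Y_n\in I_{X_n}\}$, which is symmetric. Under each $P_d^p$, $X_n$ is constant and $Y_n$ is a normalized sum of $n$ fair signs. Hence $\max_dP_d^p(E)\le\alpha/2+o(1)$. On the other hand,
$$\lim_{n\to\infty}Q(E)\ge c\alpha\int_{|x|\le L^{1/4}/4}e^{-\eta x^2/2}\,dx\ge c\alpha L^{1/4}.$$
Taking $n$ large proves part (b). ∎

## C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Take $w=\hat p$ in Lemma 2. By (5), $(\hat p_sc_{as})_s$ is a probability vector. Nonnegativity of relative entropy gives
$$\sum_sN_{as}\log c_{as}\le\sum_sN_{as}\log\frac{N_{as}}{n_a\hat p_s}.$$
Summing over $a$ shows that the product in Lemma 2 is at most $e^{G^2/2}$ at every data set. This proves (2). The claim for losses follows by integrating their tail probabilities. ∎

*Proof of Proposition 1.* Use $k$ strata of equal size, equal arms, and records in $\{1,\dots,k\}$. In stratum $s$, give the value $s$ probability $\Lambda/(\Lambda+k-1)$, and give each other value probability $1/(\Lambda+k-1)$. The pooled law is uniform. Put $\rho=(\Lambda-1)/(\Lambda+k-1)$.

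With balanced strata, the vector of outcome counts in each arm has the multinomial mean and $1-\rho^2$ times the multinomial covariance. Apply the central limit theorem to small balls around the means, and then shrink the balls. This gives $\liminf R\ge(1-\rho^2)^{-(k-1)}$.

For (b), take $k-1=\lceil\Lambda\rceil\in[\Lambda,2\Lambda]$. Then
$$\liminf\log R\ge(k-1)\rho^2\ge\frac{2(\Lambda-1)^2}{9\Lambda}\ge\frac29\psi(\Lambda).$$

For (a), take $k=2$ and $N_{11}=n/4+g\sqrt n/4+O(1)$, so that $G^2\to g^2$. The standardized outcome counts in the two arms have independent limits $N(\pm\rho g/\sqrt2,\ 1-\rho^2)$. Each has maximal density ratio $(1-\rho^2)^{-1/2}e^{g^2/4}$ relative to $N(0,1)$. Use small balls around the maximizers, and note that $1-\rho^2=4\Lambda/(\Lambda+1)^2$. ∎

## D. Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Consider a group with $N$ patients per arm. The event counts $T_1,T_0$ in its two arms are independent and identically distributed, and each is a sum of independent Bernoulli variables.

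Write their mass function as $\binom Ntg(t)$. Their generating polynomial has only real roots. By Newton's inequalities $g$ is log-concave, and its support is an interval. Given $T_1+T_0=m$,
$$\Pr(T_1=t)\propto\binom Nt\binom N{m-t}g(t)g(m-t).$$
The factor $g(t)g(m-t)$ is log-concave and symmetric about $m/2$, so it is nonincreasing in $|t-m/2|$. Hence $|T_1-T_0|$ is stochastically no larger than under the hypergeometric reference law. Both laws of $T_1-T_0$ are symmetric and log-concave on $m+2\mathbb Z$.

Now condition on the event totals of all groups, and replace the true laws by the reference laws one group at a time. At each step, the sum $U$ over the other groups is symmetric and log-concave on a coset of $2\mathbb Z$. For $w,x\ge0$ of the appropriate parities,
$$\Pr(|w+U|\le x)-\Pr(|w+2+U|\le x)=\Pr(U=x-w)-\Pr(U=x+w+2)\ge0.$$
So each replacement makes $|W|$ stochastically larger. This proves the two-sided claim.

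Both laws of $W$ are symmetric, so each one-sided tail away from zero is dominated too. An upper-tail p-value at most $1/2$ requires $W>0$, and a lower-tail one requires $W<0$. The one-sided claim follows. ∎

*Proof of Proposition 2.* (a) One stratum has two patients per arm, with outcomes uniform on $[-1,1]$. A second has one patient per arm, with outcomes uniform on $[-\epsilon,\epsilon]$. The exact test at level $2/20$ rejects when at least eight of the nine treatment–control comparisons favor treatment.

Let $\epsilon\to0$. Call a patient in the first stratum misplaced if they are treated with a negative outcome, or a control with a positive outcome. There are three cases.

- No patient is misplaced. This has probability $1/16$, and the test rejects.
- One patient is misplaced. This has probability $1/4$. Rejection requires that patient to be the closest to zero among the three on that side, and the second stratum to favor treatment. The conditional probability is $1/6$.
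- Two or more are misplaced. The test does not reject.

The size therefore tends to $1/16+1/24=5/48>0.104$.

(b) One stratum has two patients per arm, whose outcomes are fair signs. Two further strata each have $r$ patients per arm, with constant outcomes $1/n$ and $-1/n$ respectively, where $n=4r+4$.

With probability $1/16$, the statistic $\sum_i(2A_i-1)Z_i$ equals 4. A permutation reaches this value only if the first four patients keep their arms and the remaining sum is nonnegative. The first event has probability tending to $1/16$ as $r\to\infty$. Given that event, the remaining sum is symmetric, and it is zero with probability tending to zero.

So the p-value tends to $1/32<0.05$. For all large $r$, the size is at least $1/16$. ∎
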